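# Is a Tail Estimate Necessary for Noise-Level Concentration?

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising network can work without being told the noise level $t$ because a noisy image $\mathbf z$ nearly determines it. Sun, Jiang, Zhao and He (2025) made this precise: in dimension $d$, the posterior variance of $t$ is $O(t_*^2/d)$, where $t_*$ is the true level. We prove their theorem with one integration by parts. The proof gives the explicit bound $4t_*^2/(d-3)$, for every data point and every $t_*\in(0,1]$, and needs only a crude upper bound on the norm of the noise. Separate short arguments identify the exact asymptotic variance, $t_*^2/(2d+\|\mathbf x\|^2)$, and extend the bound to exponentially many data points.

## 1. Introduction

Diffusion and flow models usually receive the noise level as an input. Sun et al. (2025) found that many of them tolerate its removal, and explained this in three steps. The posterior $p(t|\mathbf z)$ is concentrated. The regression targets with and without $t$ are therefore close. The two samplers then stay close, if the schedule does not amplify errors. The second step is an approximate calculation and the third unrolls a recursion. The theorem on which the explanation rests is the first step, and it is our subject.

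The original proof studies the shape of the posterior. It rotates the data point onto an axis, completes a square, and estimates both roots of a quadratic. It then compares the density with a Gaussian up to three times the mode, and bounds the remaining tail separately.

None of these estimates is needed. For a suitable center $c$, the derivative of $(t-c)\,t^2\,p(t|\mathbf z)$ is at most $[c^2-(d-3)(t-c)^2]\,p(t|\mathbf z)$ on the whole interval. Integrating bounds the variance by $c^2/(d-3)$, and a single sign check gives $c\le 2t_*$. The complete proof is Appendix A.1. It uses one-variable calculus and no outside result.

We also prove precise forms of the estimates that accompany the theorem in the original paper. The main proof does not depend on these additions.

## 2. Related Work

**Noise-Level Posteriors.** The closest work is Sun et al. (2025), whose proof is the only earlier one we know for the theorem as stated. Later papers treat richer data. For additive noise, Kadkhodaie et al. (2026) bound the relative posterior mean squared error of the noise precision at the scale $1/d+k^2/d^2$, where $k$ is an intrinsic dimension. Shen (2026) shows that this scale is minimax up to logarithms, and uses a monotone term in the likelihood derivative to locate the maximum likelihood estimate. Sahraee-Ardakan et al. (2026) obtain concentration for data on a subspace by a Laplace approximation. Helbling et al. (2026) study the recovery of time in Flow Matching with low-rank data. We do not reprove these results.

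**Variance Bounds by Integration by Parts.** The technique is classical and is associated with Stein (1981). Our model is the bound on the mean squared distance to the mode of a strongly log-concave law (see Durmus & Moulines, 2019). The weight $t^2$ is, up to a constant, the Stein kernel of the inverse gamma law, which Daly et al. (2019) use to bound posterior variances. Another possible route is to note that $1/t$ has a log-concave posterior and invoke Brascamp & Lieb (1976) or Bobkov & Madiman (2011). What we add is a choice of test function and center that makes such inequalities unnecessary and also handles the endpoint $t=1$.

## 3. Formulation

**Posterior.** Fix a data point $\mathbf x\in\mathbb R^d$. In Flow Matching, $\mathbf z=(1-t)\mathbf x+t\boldsymbol\epsilon$, with independent $t\sim\mathcal U[0,1]$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I)$. The likelihood is proportional to $t^{-d}\exp(-\|\mathbf x+(\mathbf z-\mathbf x)/t\|^2/2)$. Hence, for $\mathbf z\ne\mathbf x$ and $0<t\le1$,

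$$
p(t|\mathbf z)\propto t^{-d}\exp\Big(-\frac{a}{2t^2}-\frac bt\Big),\qquad a=\|\mathbf z-\mathbf x\|^2,\quad b=\langle\mathbf x,\mathbf z-\mathbf x\rangle. \tag{1}
$$

At $\mathbf z=\mathbf x$ the posterior is undefined. From now on, the observation is generated at a fixed level: $\mathbf z=(1-t_*)\mathbf x+t_*\boldsymbol\epsilon$.

**The Original Theorem.** Theorem 3 of Sun et al. (2025, Appendix C.2) is the rigorous form of their Statement 1. It takes $\mathbf x=(x,0,\dots,0)$ and $\boldsymbol\epsilon=(\epsilon_0,\boldsymbol\epsilon')$, and assumes

$$
|x|\le\sqrt d,\qquad \tfrac1d\le t_*\le1-\tfrac1d,\qquad \big|\|\boldsymbol\epsilon'\|^2-d\big|=O(\sqrt d\log d),\qquad \epsilon_0^2\le\log d. \tag{2}
$$

Its conclusion is $\operatorname{Var}[t|\mathbf z]=O(t_*^2/d)$.

**Regression Targets.** A network that knows $t$ regresses onto $R(\mathbf z|t)=(\mathbf z-\mathbf x)/t$. A network that does not know $t$ regresses onto the posterior mean $R(\mathbf z)$ of this vector. Their mean squared difference is

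$$
E(\mathbf z)=\|\mathbf z-\mathbf x\|^2\operatorname{Var}[1/t\,|\,\mathbf z]. \tag{3}
$$

## 4. Analysis of the Noise-Level Posterior

### 4.1. Concentration

**Statement 1 (Variance bound).** *Let $d\ge5$, $\mathbf x\in\mathbb R^d$ and $t_*\in(0,1]$. If $\boldsymbol\epsilon\ne\mathbf x$ and $\|\boldsymbol\epsilon\|^2\le4(d-4)$, then*

$$
\operatorname{Var}[t|\mathbf z]\le\frac{4t_*^2}{d-3}.
$$

*(Proof in Appendix A.1.)*

Informally, the weighted score $t^2\partial_t\log p(t|\mathbf z)$ pulls $t$ toward a center like a spring of stiffness at least about $d$. It does so on the entire interval, which is why the tail needs no separate treatment.

Statement 1 contains the original theorem. Under (2), once $d$ exceeds a constant $d_0$, we have $\|\boldsymbol\epsilon\|^2\le4(d-4)$. We also have $\boldsymbol\epsilon'\neq\mathbf 0$, and so $\boldsymbol\epsilon\ne\mathbf x$. For $d\le d_0$, the condition $t_*\ge1/d$ already gives $\operatorname{Var}[t|\mathbf z]\le1\le d_0^3\,t_*^2/d$.

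Our hypothesis fails with exponentially small probability. Markov's inequality for $e^{\|\boldsymbol\epsilon\|^2/4}$ bounds this probability by $2^{d/2}e^{4-d}\le e^{4-d/2}$.

### 4.2. Exact Constants

Sun et al. also give the estimates $\operatorname{Var}[t|\mathbf z]\approx t_*^2/(2d)$ and $E(\mathbf z)\approx(1+\sigma^2)/2$, where $\sigma^2=\|\mathbf x\|^2/d$. They obtain the constant $2$ by neglecting $\mathbf x$ in the posterior. Keeping $\mathbf x$ changes it to $2+\sigma^2$.

**Statement 2 (Asymptotic variance and target error).** *Let $d\to\infty$, with $\|\mathbf x\|^2=\sigma^2d\le d$, $t_*>0$ and $\sqrt d\,(1-t_*)\to\infty$. Then, in probability over $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I)$,*

$$
\operatorname{Var}[t|\mathbf z]=(1+o(1))\frac{t_*^2}{(2+\sigma^2)d},\qquad E(\mathbf z)=\frac{1+\sigma^2}{2+\sigma^2}+o(1).
$$

*(Proof in Appendix A.2.)*

The extra term appears because $t$ controls the mean of $\mathbf z$ as well as its spread, and both carry information. The condition on $1-t_*$ keeps the posterior away from the endpoint. Appendix A.2 shows that $1-t_*\gg1/d$ would not suffice for these constants.

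### 4.3. Multiple Data Points

For Gaussian datasets, Sun et al. show that the clean point can be recovered from $\mathbf z$ (their Theorem 4), and conclude that the variance bound carries over. That conclusion requires the wrong points to have posterior mass small enough not to affect the variance. We bound this mass directly.

**Statement 3 (Gaussian datasets).** *There is an absolute constant $C$ with the following property. Let $d\ge5$, and let $\mathbf x_1,\dots,\mathbf x_N,\boldsymbol\epsilon$ be independent standard Gaussian vectors. Put a uniform prior on the $N$ data points, and let $\mathbf z=(1-t_*)\mathbf x_1+t_*\boldsymbol\epsilon$, where*

$$
0<t_*\le1-C\sqrt{\log(Nd)/d}.
$$

*With probability at least $1-1/d$, the point $\mathbf x_1$ has posterior mass at least $1-t_*^2/d$, and $\operatorname{Var}[t|\mathbf z]\le5t_*^2/(d-3)$. (Proof in Appendix A.3.)*

## 5. Comparison with Reported Measurements

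Table 1 compares Statement 2 with the CIFAR-10 measurements of Sun et al. (2025, Appendix A.2). We ran no new experiments. Here $d=3072$, and their estimate $(1+\sigma^2)/2=0.628$ corresponds to $\sigma^2=0.256$.

**Table 1.** Posterior variance (in units of $10^{-4}$) and target error.

| $t_*$ | Var, measured | Var, original estimate | Var, Statement 2 | $E$, measured | $E$, original estimate | $E$, Statement 2 |
|---|---|---|---|---|---|---|
| 0.1 | 0.0143 | 0.0163 | 0.0144 | 0.558 | 0.628 | 0.557 |
| 0.3 | 0.1280 | 0.1465 | 0.1299 | 0.561 | 0.628 | 0.557 |
| 0.5 | 0.3695 | 0.4069 | 0.3607 | 0.556 | 0.628 | 0.557 |
| 0.7 | 0.7008 | 0.7975 | 0.7070 | 0.564 | 0.628 | 0.557 |
| 0.9 | 1.3085 | 1.3184 | 1.1688 | 1.822 | 0.628 | 0.557 |

For $t_*\le0.7$, the discrepancy falls from 10–15% to under 3%. At $t_*=0.9$ the new constants fit worse. This is the regime in which Sun et al. report that the single-point model loses accuracy.

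## 6. Discussion and Conclusion

For one data point, concentration of the noise level follows from the monotonicity of one explicit function. The direction of the noise and the size of the data play no part in the upper bound. For a general data distribution the posterior is a mixture, and this monotonicity can fail. It would be useful to know whether a comparable test function gives short proofs of the bounds based on intrinsic dimension.

## Appendix A. Theoretical Details

### A.1. Proof of the Variance Bound

Write $p(t)=p(t|\mathbf z)$ and define

$$
D(t)=\frac at+b-(d-4)t.
$$

Since $a>0$, this function decreases from $+\infty$ to $-\infty$ on $(0,\infty)$, with $D'\le-(d-4)$. Let $m$ be its zero, and set $c=\min(m,1)$. Either $D(c)=0$, or $c=1$ and $D(c)>0$. In both cases, for all $t\in(0,1]$,

$$
(t-c)D(t)\le(t-c)\big(D(t)-D(c)\big)\le-(d-4)(t-c)^2.
$$

By (1), $t^2p'(t)=(D(t)-4t)\,p(t)$. Therefore

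$$
\frac{\mathrm d}{\mathrm dt}\Big[(t-c)\,t^2p(t)\Big]=\Big[c^2-(t-c)^2+(t-c)D(t)\Big]p(t)\le\Big[c^2-(d-3)(t-c)^2\Big]p(t).
$$

Integrate over $(0,1]$. Since $p(0+)=0$, the left side integrates to $(1-c)p(1)\ge0$. Thus

$$
\operatorname{Var}[t|\mathbf z]\le\mathbb E\big[(t-c)^2\,\big|\,\mathbf z\big]\le\frac{c^2}{d-3}. \tag{4}
$$

Finally, substituting $\mathbf z-\mathbf x=t_*(\boldsymbol\epsilon-\mathbf x)$ gives

$$
D(2t_*)=\frac{t_*}{2}\Big(\|\boldsymbol\epsilon\|^2-\|\mathbf x\|^2-4(d-4)\Big)\le0.
$$

Hence $c\le m\le2t_*$, and Statement 1 follows from (4). ∎

### A.2. Proof of the Exact Constants

We use Laplace's method, with dominated convergence controlling the error. Keep $D$ and $m$ from Appendix A.1, and set

$$
k=a/m^2,\qquad n=d-4+k,\qquad \ell=\sqrt n\,(m-1).
$$

For a standard normal variable $G$, write $V(s)=\operatorname{Var}[G\,|\,G>s]$, so that $V(-\infty)=1$.

**Lemma 1.** *Take a sequence of pairs $(\mathbf x,\mathbf z)$ with $d\to\infty$, $k\ge d/2$ and $\ell\to s\in[-\infty,\infty)$. Then both $n\operatorname{Var}[t/m\,|\,\mathbf z]$ and $n\operatorname{Var}[m/t\,|\,\mathbf z]$ tend to $V(s)$.*

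*Proof.* The equation $D(m)=0$ says that $b/m=d-4-k$. By (1), the density of $u=m/t$ on $[m,\infty)$ is therefore proportional to $u^2\varphi(u)$, where

$$
\varphi(u)=(ue^{1-u})^{d-4}\,e^{-k(u-1)^2/2}.
$$

Put $g=\sqrt n\,(u-1)$, so that $\sqrt n\,(t/m-1)=-g/u$. For fixed $g$ we have $u\to1$, and Taylor's formula gives $\varphi(u)\to e^{-g^2/2}$. Also $\varphi(u)\le e^{-g^2/6}$, because $ue^{1-u}\le1$ and $k/n\ge1/3$.

Up to a common normalization, the moments of $g$ and $g/u$ of order $j=0,1,2$ are

$$
\int_\ell^\infty g^ju^2\varphi(u)\,\mathrm dg\qquad\text{and}\qquad\int_\ell^\infty g^ju^{2-j}\varphi(u)\,\mathrm dg.
$$

Since $0<u\le1+|g|$, every integrand is bounded in absolute value by $(1+|g|)^4e^{-g^2/6}$. Both integrals thus converge to $\int_s^\infty g^je^{-g^2/2}\,\mathrm dg$. ∎

*Proof of Statement 2.* The variable

$$
D(t_*)/t_*=\|\boldsymbol\epsilon\|^2-\langle\mathbf x,\boldsymbol\epsilon\rangle-d+4
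$$

has mean $4$ and variance $2d+\|\mathbf x\|^2\le3d$. As $|D'|\ge d-4$, it follows that $m/t_*=1+O_P(d^{-1/2})$. Consequently,

$$
k=(t_*/m)^2\|\boldsymbol\epsilon-\mathbf x\|^2=(1+\sigma^2+o_P(1))\,d,\qquad n=(2+\sigma^2+o_P(1))\,d,
$$

and $\ell=-\sqrt n\,(1-t_*)+O_P(1)\to-\infty$ in probability.

Every subsequence has a further subsequence along which these limits hold almost surely, and there Lemma 1 applies with $s=-\infty$. Hence $\operatorname{Var}[t|\mathbf z]=(1+o_P(1))\,m^2/n$. By (3), we also get $E(\mathbf z)=k\operatorname{Var}[m/t\,|\,\mathbf z]=(1+o_P(1))\,k/n$. Substituting the estimates for $m$, $k$ and $n$ finishes the proof. ∎

**The Endpoint.** Take $\mathbf x=\mathbf 0$ and $1-t_*=d^{-3/4}$. Then $k=d-4$, and $\ell=\sqrt2\,(t_*\|\boldsymbol\epsilon\|-\sqrt{d-4})$ converges in law to a standard normal variable $G'$. By Lemma 1 and Skorokhod's representation theorem, $2d\operatorname{Var}[t|\mathbf z]/t_*^2$ converges in law to $V(G')$. This limit is strictly below $1$, since $V(s)=1-\mu(\mu-s)$ with $\mu=\mathbb E[G\,|\,G>s]>\max(0,s)$.

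### A.3. Proof for Multiple Data Points

All implied constants below are absolute and independent of $C$, which we take large. The hypothesis forces $d\ge C^2$. Write

$$
\mathbf x=\mathbf x_1,\qquad \rho=\frac{1-t_*}{t_*},\qquad q=1+\frac{\rho^2}{2},\qquad \delta=4\sqrt{\frac{\log d}{d}}\le\frac4C\min(1,\rho).
$$

**A Typical Event.** We use the bound $\Pr(|\chi_d^2-d|>2\sqrt{ds}+2s)\le2e^{-s}$ for $s>0$ (Laurent & Massart, 2000, Lemma 1). Take $s=2\log d$. With probability at least $1-6/d^2$, the squared norms of $\mathbf x$, $\boldsymbol\epsilon$ and $(\mathbf x+\boldsymbol\epsilon)/\sqrt2$ all lie within $\delta d$ of $d$. Fix such $\mathbf x$ and $\boldsymbol\epsilon$. Then $\langle\mathbf x,\boldsymbol\epsilon\rangle\ge-2\delta d$, so

$$
\|\mathbf z\|^2/t_*^2=\|\boldsymbol\epsilon+\rho\mathbf x\|^2\ge\|\boldsymbol\epsilon\|^2+(1-20/C)\rho^2d\ge q\|\boldsymbol\epsilon\|^2. \tag{5}
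$$

**Posterior Weights.** The posterior mass of $\mathbf x_j$ is proportional to

$$
W_j=\int_0^1t^{-d}\exp\Big(-\frac{\|\mathbf z-(1-t)\mathbf x_j\|^2}{2t^2}\Big)\mathrm dt.
$$

For $j=1$, restrict the integral to $t=t_*/(1+h)$ with $0\le h\le1/d$, an interval of length $t_*/(d+1)$. There the exponent equals $-\|\boldsymbol\epsilon+h(\boldsymbol\epsilon-\mathbf x)\|^2/2=-\|\boldsymbol\epsilon\|^2/2+O(1)$. Hence

$$
W_1\ge\Omega(1/d)\,t_*^{1-d}e^{-\|\boldsymbol\epsilon\|^2/2}.
$$

For $j\ge2$, averaging the integrand over $\mathbf x_j$ gives $v^{-d/2}e^{-\|\mathbf z\|^2/(2v)}$, with $v=t^2+(1-t)^2$. The maximum of this expression over $v>0$ is $(e\|\mathbf z\|^2/d)^{-d/2}$.

Put $S=\sum_{j\ge2}W_j/W_1$ and $y=\|\boldsymbol\epsilon\|^2/d$. Using (5) and $y-1-\log y\le\delta^2$, and averaging over $\mathbf x_2,\dots,\mathbf x_N$, we get

$$
\mathbb ES\le O(Nd)\,t_*^{-1}e^{\frac d2(y-1-\log y)}q^{-d/2}\le O(Nd^9)\,t_*^{-1}q^{-d/2}.
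$$

Now $q\ge(1+\rho)^2/3=1/(3t_*^2)$, and also $q\ge1+(1-t_*)^2/2\ge e^{(1-t_*)^2/3}$. Apply the first bound to $q^{-3/2}$ and the second to $q^{-(d-3)/2}$. For large $C$ this gives

$$
\mathbb ES\le O(Nd^9)\,t_*^2\,(Nd)^{-C^2/12}\le t_*^2/d^3.
$$

By Markov's inequality, $S\le t_*^2/d$ except with conditional probability at most $1/d^2$. The total failure probability is at most $7/d^2\le1/d$.

**The Variance.** The wrong points have total posterior mass at most $S$. Conditionally on the point $\mathbf x_1$, the posterior of $t$ is (1). Since $\|\boldsymbol\epsilon\|^2\le4(d-4)$, and $\boldsymbol\epsilon\ne\mathbf x$ almost surely, (4) applies to it with $c\le2t_*$. As $|t-c|\le1$ always,

$$
\operatorname{Var}[t|\mathbf z]\le\mathbb E\big[(t-c)^2\,\big|\,\mathbf z\big]\le\frac{4t_*^2}{d-3}+S\le\frac{5t_*^2}{d-3}.\qquad∎
$$

### A.4. The Sampling Bound

For completeness we record the last step of the analysis of Sun et al. (their Statement 3). The argument is theirs, and we claim no simplification of it.

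Two samplers start at the same point and use the same noise for $M$ steps. The first follows $\mathbf y_{i+1}=\kappa_i\mathbf y_i+\eta_iR(\mathbf y_i|t_i)+\zeta_i\tilde{\boldsymbol\epsilon}_i$. The second, $\mathbf y_i'$, uses $R(\cdot)$ in place of $R(\cdot|t_i)$. Let $e_i=\|\mathbf y_i-\mathbf y_i'\|$, and assume

$$
\|R(\mathbf y_i'|t_i)-R(\mathbf y_i|t_i)\|\le L_ie_i,\qquad\|R(\mathbf y_i')-R(\mathbf y_i'|t_i)\|\le\delta_i.
$$

The triangle inequality gives $e_{i+1}\le(|\kappa_i|+|\eta_i|L_i)\,e_i+|\eta_i|\delta_i$. Iterating from $e_0=0$ yields

$$
e_M\le\sum_{i=0}^{M-1}|\eta_i|\delta_i\prod_{j=i+1}^{M-1}\big(|\kappa_j|+|\eta_j|L_j\big).\qquad∎
$$
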